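# ON THE PRECISION NEEDED FOR THE FINITE SOLUTION OF POLYNOMIAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many digits an exact rational solution of a system of polynomial inequalities may require. The degree is fixed, the gradients of the violated or active constraints are positively independent on a ball with condition number κ, and the violation at the center is suitably bounded. Up to a polynomial in the length of the data, the answer is $2^{\Theta(\kappa\log\kappa)}$ in degree two and $2^{\Theta(\kappa^2)}$ in every degree from four on. The lower bounds come from explicit examples. The upper bounds come from Newton's method in a subspace of dimension $O(\kappa^2)$.

## 1. Introduction

A design specified by inequalities

$$g^j(x)\le 0,\qquad j=1,2,\dots,m, \tag{1.1}$$

is acceptable only when all of them hold. Polak and Mayne [1] showed that Newton's method, applied to the systems $g^j(x)+\varepsilon\le0$ with $\varepsilon$ decreasing geometrically, reaches such a design in finitely many iterations. They require bounded iterates, a strictly feasible point, and positive independence of the gradients of *all violated or active constraints* at every point. Other finitely convergent methods have followed (see for example [2–5]). These results either give no bound on the work or give one that involves the margin $\hat\varepsilon$, the largest shift for which the system remains consistent.

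For polynomials of fixed degree in $n$ variables, $\log(1/\hat\varepsilon)$ can be bounded in terms of the data. The available bounds are exponential in $n$ [6] or, for quadratics, of order $n^{O(m)}$ (see [6,7]). Bienstock, Del Pia and Hildebrand [8] showed that rational solutions can be exponentially long and that it is NP-hard to decide whether a short one exists. None of these results assumes a constraint qualification. One might therefore hope that the hypothesis of [1], with a moderate condition number κ, permits an exact solution at a cost polynomial in κ.

We show that it does not, and we find the true cost. Let $N$ be the length of the data. Suppose that the degree is fixed, that the hypothesis holds on the unit ball with condition number κ, and that the violation at the center is at most $1/(4\kappa)$ (Assumptions 2.1 and 2.2). Then, up to powers of $N$, the worst-case values of $\log(1/\hat\varepsilon)$, of the length of a shortest rational solution in the ball, and of the time needed to find a rational solution there are all

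$$2^{\Theta(\kappa\log\kappa)}\ \text{ in degree }2,\qquad 2^{\Theta(\kappa^2)}\ \text{ in each degree}\ge4. \tag{1.2}$$

Neither $n$ nor $m$ appears in the exponent. For degree three we show only that the answer lies between the two. Our lower bounds concern margins and binary digits, not iteration counts in exact real arithmetic.

Two further examples limit what can be improved. The upper bound fails for quartics if only the most violated constraints have positively independent gradients, so the particular hypothesis of [1] is essential. Also, in degree five, a known margin of inverse polynomial size does not make the cost polynomial in $N$ and κ, unless P = NP.

## 2. The Examples

Let $B$ be the closed Euclidean unit ball in $\mathbb R^n$. We seek a rational $x\in B$ satisfying (1.1), where the $g^j$ have rational coefficients and degree at most $d\ge2$. Let $N$ be the length of the list of all their coefficients, zeros included. Rational numbers are written as quotients of binary integers, logarithms are to base 2, and $C$ denotes constants depending only on $d$. Let

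$$\psi(x)\triangleq\max_j g^j(x),\qquad I(x)\triangleq\{j\mid g^j(x)\ge0\},\qquad \hat\varepsilon\triangleq-\min_{x\in B}\psi(x). \tag{2.1}$$

We write $D\{a_j\mid j\in J\}$ for the distance from $0$ to $\operatorname{co}\{a_j\mid j\in J\}$, with $D=\infty$ if $J$ is empty. For $\sigma>0$, we have $D\ge\sigma$ if and only if some unit vector $y$ satisfies $\langle a_j,y\rangle\ge\sigma$ for all $j\in J$. An integer $\kappa\ge2$ is given with the data.

**Assumption 2.1.** For all $x\in B$, $\|\nabla g^j(x)\|\le1$ for every $j$, and

$$D\{\nabla g^j(x)\mid j\in I(x)\}\ge1/\kappa. \tag{2.2}$$
□

**Assumption 2.2.** $\psi(0)\le1/(4\kappa)$. □

The hypothesis of [1] is that the left side of (2.2) is positive. Since that side is lower semicontinuous, it is then bounded away from zero on $B$. Assumption 2.2 replaces boundedness of the iterates. Strict feasibility will follow from Theorem 3.2. A ball with center $x_0$ and radius $R$, on which the gradients are bounded by $G$, is reduced to $B$ by passing to $g(x_0+Rx)/(GR)$.

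Our examples use repeated multiplication, a familiar source of doubly exponential numbers that goes back to Khachiyan (see [8, Example 2.3] and [6, Example 13]). The difficulty is to preserve (2.2) with the right constant.

Let $k\ge2$, $s\in\{0,1\}$, $\kappa\ge400$ and $\delta\triangleq\kappa^{-2}$. Choose indices $\pi(i)\in\{1,\dots,i-1\}$ for $2\le i\le k$, and define on $\mathbb R^k$

$$H^1(x)\triangleq(1+s\|x\|^2)x_1-\delta,\qquad H^i(x)\triangleq(1+s\|x\|^2)x_i-\delta x_{i-1}x_{\pi(i)}, \tag{2.3}$$

$$w(x)\triangleq\|H(x)\|^2+x_k^2. \tag{2.4}$$

Let $X$ be the unit ball of $\mathbb R^k$ if $s=0$, and all of $\mathbb R^k$ if $s=1$. Let $e_1\triangleq2$ and $e_i\triangleq e_{i-1}+e_{\pi(i)}$.

**Lemma 2.1:** The function $w$ is positive everywhere. If $x\in X$ and $\|H(x)\|\le|x_k|/4$, then $w(x)\le2x_k^2$ and $0<|x_k|\le2^{1-e_k}$.

*Proof:* If $H(x)=0$, then $x_1,\dots,x_k$ are positive in turn. Hence $w>0$.

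Let $t=|x_k|$ and suppose that $x\in X$ and $\|H(x)\|\le t/4$. Then $w\le2t^2$, so $t>0$. On $X$ we have $|x_{k-1}x_{\pi(k)}|\le1+s\|x\|^2$. Thus $t\le\delta+t/4$, and $t\le1$.

We claim that $|x_i|\le2^{-e_i}+t/2$. This is clear for $i=1$, and by induction

$$|x_i|\le\delta(2^{-e_{i-1}}+t/2)(2^{-e_{\pi(i)}}+t/2)+t/4\le2^{-e_i}+t/2.$$

Taking $i=k$ gives the result. □

For the first family, take $\pi(i)=i-1$, so that $e_k=2^k$. Let $p\triangleq1+s\|H\|^2$ and $F\triangleq pH$. Let $\mathcal A$ be a finite set of rational vectors of norm at most one such that, for some $\lambda\le\kappa/400$,

$$\max_{a\in\mathcal A}\langle a,y\rangle\ge\|y\|/\lambda\quad\text{for all }y\in\mathbb R^k. \tag{2.5}$$

Consider the constraints

$$g^a(x)\triangleq\tfrac1{100}\big(\langle a,F(x)\rangle-\delta w(x)\big),\qquad a\in\mathcal A. \tag{2.6}$$

Their degree is at most four if $s=0$ and at most nine if $s=1$.

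**Lemma 2.2:**

a) The gradients of (2.6) have norm at most one on $B$, and Assumption 2.2 holds.

b) Let $J\subset\mathcal A$. If some $y$ with $\|y\|\le\lambda$ satisfies $\langle a,y\rangle\ge1$ for all $a\in J$, then $D\{\nabla g^a(x)\mid a\in J\}\ge1/\kappa$ for all $x\in X$.

c) Every solution $x\in X$ satisfies $0<|x_k|\le2^{1-2^k}$ and $\psi(x)\ge-x_k^2$.

*Proof:* Write $H=(1+s\|x\|^2)x-q(x)$, and denote Jacobians by primes. On $X$, both $\|q\|$ and $\|q'\|$ are at most $\delta(1+\|x\|^2)\le2\delta(1+s\|x\|^2)$. Hence $\langle v,H'v\rangle\ge\|v\|^2/2$ and $\|x\|\le\|H\|+2\delta$. Considering the two values of $s$ separately, we obtain on $X$

$$\|(H')^{-1}\|\le2,\qquad\|H\|\le2p,\qquad\|x\|\le p. \tag{2.7}$$

Also, $F'=(p\,\mathrm{Id}+2sHH^T)H'$.

a) On $B$ we have $\|H\|\le2.01$ and $\|H'\|\le4.01$, so $\|F'\|\le53$ and $\|\nabla w\|\le19$. At the origin, $\|F\|\le2\delta$ and $w>0$.

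b) Let $v=(F')^{-1}y$. Then $\|H'v\|\le\lambda/p$ and $\|v\|\le2\lambda/p$. By (2.7),

$$|\langle\nabla w,v\rangle|\le2\|H\|\,\|H'v\|+2\|x\|\,\|v\|\le8\lambda.$$

Thus $\langle\nabla g^a,v\rangle\ge(1-8\lambda\delta)/100\ge1/200$ for $a\in J$. Since $\|v\|\le2\lambda$, we get $D\ge1/(400\lambda)\ge1/\kappa$.

c) At a solution, (2.5) and (2.7) give

$$p\|H\|\le\lambda\delta w\le\lambda\delta p\,(2\|H\|+|x_k|).$$

Since $\lambda\delta\le1/6$, Lemma 2.1 applies. Finally, $\psi\ge-\delta w/100\ge-x_k^2$. □

**Theorem 2.1:** For every integer $\kappa\ge1200$ there are systems of the following kinds that satisfy Assumptions 2.1 and 2.2 and have $N\le\kappa^C$.

a) A system of degree four, with $k=\lfloor(\kappa/400)^2\rfloor$ variables, all of whose solutions in $B$ satisfy $0<|x_k|\le2^{1-2^k}$ and $\psi(x)\ge-x_k^2$.

b) A system of degree nine for which (2.2) and the conclusion of a) hold on all of $\mathbb R^n$.

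c) A system of degree two, all of whose solutions in $B$ have a coordinate $t$ with $0<|t|\le2^{-r^r}$ and $\psi\ge-t^2$, where $r=\lfloor\kappa/600\rfloor$.

Consequently, $\log(1/\hat\varepsilon)$ and the length of every rational solution in $B$ are at least $2^{\Omega(\kappa^2)}$ in a) and b), and at least $2^{\Omega(\kappa\log\kappa)}$ in c).

*Proof:* For a) and b), use (2.6) with $s=0$ and $s=1$, respectively. Let $\mathcal A$ consist of the coordinate unit vectors and their negatives, and let $\lambda=\sqrt k$. Because $w>0$, each $a\in I(x)$ has $\langle a,F(x)\rangle>0$. Hence the vector $y$ of signs of $F(x)$ satisfies the hypothesis of Lemma 2.2(b) for $J=I(x)$. That lemma now gives all the assertions.

For c), we arrange that the terms of $w$ of degree above two involve only a few quadratic forms. Take $s=0$ and $k=r^2+1$. For $l=1,\dots,r$, let $i_l=(l-1)r+1$ and $T_l=\{i_l+1,\dots,i_l+r\}$, and set $\pi(i)=i_l$ for $i\in T_l$. Then $e_k=2(r+1)^r$. Define $Q:\mathbb R^k\to\mathbb R^{3r}$ by

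$$Q^{l,1}=x_{i_l}^2,\qquad Q^{l,2}=\sum_{i\in T_l}x_ix_{i-1},\qquad Q^{l,3}=\sum_{i\in T_l}x_{i-1}^2.$$

Expanding (2.4), we find

$$w=(x_1-\delta)^2+\sum_{i=2}^kx_i^2+x_k^2+\sum_{l=1}^r\big(\delta^2Q^{l,1}Q^{l,3}-2\delta x_{i_l}Q^{l,2}\big). \tag{2.8}$$

Introduce new variables $z\in\mathbb R^{3r}$, so that $B$ is now the unit ball in $(x,z)$. Let $W(x,z)$ be the quadratic obtained from (2.8) by replacing $Q$ with $z$. Let

$$R\triangleq z-Q(x),\qquad S\triangleq\delta W+\frac1r\sum_\mu R^\mu.$$

Our system is

$$\tfrac1{10}R^\mu\le0\quad(\text{all }\mu),\qquad\tfrac1{10}(\pm H^i-S)\le0\quad(1\le i\le k). \tag{2.9}$$

On $B$, the difference $W-w$ is a combination of the $R^\mu$ with coefficients of modulus at most $2\delta$. Therefore

$$S=\delta w+\sum_\mu c_\mu(x,z)R^\mu,\qquad c_\mu\ge1/r-2\delta^2>0. \tag{2.10}$$

Also on $B$, we have $\|\nabla W\|\le5$. Summing the squared norms of the rows gives $\|Q'\|\le4$ and $\|H'-\mathrm{Id}\|\le2\delta\sqrt k\le1/2$. Hence $\|R'\|\le5$ and $\|\nabla S\|\le5\delta+5\sqrt{3/r}\le7$, so the gradients in (2.9) have norm at most one. At the origin $R=0$ and $S>0$, so $\psi(0)\le\delta/10$.

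We turn to (2.2). For any $y\in\mathbb R^k$ and $\tilde y\in\mathbb R^{3r}$, there is a direction $v$ along which $H$ and $R$ have derivatives $y$ and $\tilde y$. It is given by $v_x=(H')^{-1}y$ and $v_z=\tilde y+Q'v_x$, so $\|v\|\le10\|y\|+\|\tilde y\|$. Both choices below give $\|v\|\le60r$, and hence $\delta|\langle\nabla W,v\rangle|\le1$.

(i) Suppose that every $R^\mu\ge0$. Then $S>0$ by (2.10), so $\pm H^i-S\ge0$ implies $\pm H^i>0$. Take every $\tilde y_\mu=1$ and $y_i=5\operatorname{sign}H^i$. Then $\langle\nabla S,v\rangle\le4$.

(ii) Suppose that some $R^\nu<0$. Take $y=0$, $\tilde y_\nu=-6r$, and every other $\tilde y_\mu=1$. Then $\langle\nabla S,v\rangle\le-2$.

In either case, each violated or active constraint has derivative at least $1/10$ along $v$. Thus $D\ge1/(600r)\ge1/\kappa$.

At a solution in $B$, (2.10) gives $|H^i|\le S\le\delta w$. Since $\|H\|\le2$, we get $\|H\|\le\delta\sqrt k\,(2\|H\|+|x_k|)$, and Lemma 2.1 applies. Hence $0<|x_k|\le2^{1-e_k}\le2^{-r^r}$ and $\psi\ge-S/10\ge-x_k^2$.

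The last assertion follows because a nonzero rational of modulus at most $2^{-e}$ has denominator at least $2^e$. □

The system in b) satisfies the hypotheses on $g$ made in [1]. Nevertheless, for any fixed geometric sequence of shifts, the first $2^{\Omega(\kappa^2)}$ shifted systems have no solution.

Next, we show why it matters that $I(x)$ contains all the violated constraints.

**Theorem 2.2:** Suppose that $I(x)$ in (2.2) is replaced by $\{j\mid g^j(x)=\psi(x)\ge0\}$. Then, for strictly feasible systems of degree four satisfying the two assumptions, the length of a shortest rational solution in $B$ has no bound of the form $f(\kappa)N^C$, whatever the function $f$.

*Proof:* Let $\kappa\ge800$ and $b=\lfloor(\kappa/800)^2\rfloor$, and let $q\ge4$ be a perfect square. Divide $k=bq$ coordinates into $b$ blocks of size $q$. Let $\mathcal A$ consist of the vectors of norm at most one that are supported on one block and whose coordinates are multiples of $1/(2\sqrt q)$.

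Rounding a unit vector of one block toward zero onto this grid moves it by at most $1/2$. Hence (2.5) holds with $\lambda=2\sqrt b$. The integer vectors $2\sqrt q\,a$ have $\ell_1$ norm at most $2q$, so $|\mathcal A|\le b\,2^q\binom{3q}{q}\le b\,16^q$.

Consider (2.6) with $s=0$. The zero of $H$ lies in $B$ and is strictly feasible. If $\psi(x)\ge0$, then $h=\max_a\langle a,F(x)\rangle>0$. Lemma 2.2(b), with $y=F(x)/h$, gives the weakened form of (2.2). By Lemma 2.2(c), every rational solution in $B$ has at least $2^{bq}-1$ digits, while $N\le(2^q\kappa)^C$. Fix κ large and let $q\to\infty$. □

The preceding examples have very small margins. The last one shows that a large margin does not remove the difficulty. It strengthens the type of hardness found in [8, Theorem 2.6] by imposing (2.2), at the price of a higher degree.

**Theorem 2.3:** Suppose that an algorithm receives a system of degree five satisfying Assumptions 2.1 and 2.2, together with a rational $\varepsilon\in(0,\hat\varepsilon]$, and returns a rational solution in time polynomial in the input length, κ and $1/\varepsilon$. Then P = NP. This remains true if (2.2) is promised on all of $\mathbb R^n$.

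*Proof:* It is NP-complete to decide whether a list of equations $u_a+u_b+u_c=1$ has a 0–1 solution [9]. Let $k\ge2$ be the length of such an instance, and let

$$P(u)=\sum_i(u_i^2-u_i)^2+\sum(u_a+u_b+u_c-1)^2.$$

If $P(u)<1/200$, then each $u_i$ is within $0.15$ of $\{0,1\}$ and each equation holds within $0.08$. Rounding $u$ then solves the instance.

With $K=(k+1)^3+1$ and variables $z_0,\dots,z_k$, require the following functions to be nonpositive:

$$\begin{aligned}F^0&=(1+400KP(u))z_0-K,&F^1&=z_1+z_1^3-z_0,\\F^i&=z_i+z_i^3-z_{i-1}^3\quad(2\le i\le k),&F^*&=-z_k-\textstyle\sum_{i=0}^kF^i.\end{aligned} \tag{2.11}$$

If $F^0,\dots,F^k\ge0$, then $z_0,\dots,z_k>0$ in turn, so $F^*<0$. Thus at every point some constraint is strictly satisfied.

Keep $u$ fixed, and let $v$ be the direction in $z$ along which $F^0,\dots,F^k$ have prescribed derivatives $y_0,\dots,y_k$. Then $v_0=y_0/(1+400KP)$ and

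$$(1+3z_1^2)v_1=y_1+v_0,\qquad(1+3z_i^2)v_i=y_i+3z_{i-1}^2v_{i-1}\quad(i\ge2).$$

Induction on $(1+3z_i^2)v_i$ shows that $v_i=\sum_lc_{il}y_l$ with $0\le c_{il}\le1$. The derivative of $F^*$ is $-\sum_l(1+c_{kl})y_l$.

If $F^*<0$, take every $y_i=1$. Otherwise some $F^l<0$, and we take $y_l=-(2k+1)$ and every other $y_i=1$. Each violated or active constraint then has derivative at least one, and $\|v\|\le(3k+1)\sqrt{k+1}\le8k^2$. Hence $D\ge1/(8k^2)$ everywhere.

Let $R=32k^2K$, and let the integer $G$, polynomial in $k$, bound the gradients on the ball of radius $R$. The violation at the origin is $K$. Therefore $F(Rx)/(GR)$ satisfies both assumptions with $\kappa=8k^2G$.

Suppose that $u$ solves the instance. Choose $z$ so that $F^0=\dots=F^k=-1/(k+2)$. By induction, $k+1-i\le z_i\le K$, and so $F^*\le-1/(k+2)$. This point has norm at most $R$. Hence the scaled system has $\hat\varepsilon\ge\varepsilon\triangleq1/((k+2)GR)$.

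Now consider any solution of (2.11). It has $z_k\ge-\sum F^i\ge0$. If $z_k=0$, then every $F^i$ vanishes, which forces $z_k>0$. Thus $z_k>0$, and it follows that all $z_i>0$, that $z_1\le z_0$, and that $z_i\le z_{i-1}^3$ for $i\ge2$. If $P(u)\ge1/200$, then $z_0\le1/2$, and so $0<z_k\le2^{-3^{k-1}}$.

Run the algorithm on the scaled system with this $\varepsilon$, cutting it off at its time bound. For large $k$, its output is too short to represent such a $z_k$. Hence the instance is solvable if and only if the output, after unscaling and rounding, solves it. □

## 3. The Algorithm

We shall show that the exponents in Theorem 2.1 are of the right order. By Kellogg's inequality [10], a polynomial of degree at most $d$ bounded by one on $B$ has gradient bounded by $d^2$ there. Applied to the directional derivatives of $g^j$, this shows that $\nabla g^j$ is Lipschitz on $B$ with constant $L\triangleq d^2$.

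We use a relaxed form of the Newton method of [11,12]. Its analysis is the usual one under an error bound (compare [13]). We include it because we need the constants and must allow for rounding. Let $f$ be a system on the ball $\|u\|\le r$, and let $\varphi\triangleq\max_jf^j$.

**Algorithm 3.1** (Newton Method).

*Parameters:* $\sigma\in(0,1]$, $\tau\in(0,1/2]$.

*Data:* $f$.

*Step 0:* Set $u_0=0$, $i=0$ and $e=\frac18\min\{\tau,\sigma^2/(4L)\}$. Fix the coarsest binary grid with rounding error at most $e$.

*Step 1:* If $\varphi(u_i)\le\tau$, stop. Else set $h_i=\min\{\varphi(u_i),\sigma^2/(4L)\}$.

*Step 2:* Compute the vector $v_i$ of least norm satisfying

$$f^j(u_i)+\langle\nabla f^j(u_i),v\rangle\le\varphi(u_i)-h_i+\frac{Lh_i^2}{2\sigma^2}\quad\text{for all }j. \tag{3.1}$$

*Step 3:* Round $u_i+v_i$ to the grid to obtain $u_{i+1}$. Increase $i$ by one and go to Step 1. □

**Lemma 3.1:** Suppose that, for $\|u\|\le r$, the gradients $\nabla f^j$ are bounded by one, are $L$-Lipschitz, and satisfy $D\{\nabla f^j(u)\mid f^j(u)\ge0\}\ge\sigma$. If $\varphi(0)\le\sigma r/4$, then the iterates satisfy $\|u_i\|\le r/2$, and Algorithm 3.1 stops within $2Lr/\sigma+\log\log(1/\tau)+1$ iterations.

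*Proof:* Suppose that $\|u_i\|\le r/2$ and $\tau<\varphi(u_i)\le\sigma r/4$. For $\sigma'\in(\sigma/2,\sigma)$, let $y$ minimize

$$\max\{\varphi(y),\varphi(u_i)-h_i\}+\sigma'\|y-u_i\|$$

over the ball. Then $\|y-u_i\|\le h_i/\sigma'<r/2$, so $y$ is interior. If $\varphi(y)>\varphi(u_i)-h_i\ge0$, then $\varphi$ decreases at rate at least σ in some unit direction, contradicting minimality. Letting $\sigma'\to\sigma$, we obtain a point $y$ with $\|y-u_i\|\le h_i/\sigma$ and $\varphi(y)\le\varphi(u_i)-h_i$.

The vector $y-u_i$ satisfies (3.1), so $\|v_i\|\le h_i/\sigma$. Since $e\le h_i/8$,

$$\varphi(u_{i+1})\le\varphi(u_i)-h_i+\frac{Lh_i^2}{\sigma^2}+e\le\varphi(u_i)-\frac58h_i,\qquad\|u_{i+1}-u_i\|\le\frac{9h_i}{8\sigma}. \tag{3.2}$$

Thus $\max\{\varphi,0\}$ falls by at least $5h_i/8$ at each step. Consequently $\sum h_i\le2\sigma r/5$, and the total path length is less than $r/2$. This completes the induction.

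At most $2Lr/\sigma$ iterations have $h_i=\sigma^2/(4L)$. After these, $h_i=\varphi(u_i)$. Unless the algorithm stops, (3.2) and $e\le\tau/8$ then give $\varphi(u_{i+1})\le2L\varphi(u_i)^2/\sigma^2$. The quantity $2L\varphi/\sigma^2$ therefore starts this phase at no more than $1/2$, and each later value is at most the square of the preceding one. □

We also need the following estimates of Jeronimo, Perrucci and Tsigaridas.

**Theorem 3.1** [6]: Let $Z\subset\mathbb R^k$, $k\ge2$, be a nonempty compact set described by $s$ nonstrict inequalities of degree at most $d$, with integer coefficients of at most $b$ digits. Suppose that the maximum $t^*$ of a coordinate over $Z$ is nonzero. Then

$$\log(1/|t^*|)\le(b+s)C^k,\qquad\text{and, if }d=2,\qquad\log(1/|t^*|)\le(b+s)(2k)^{s+C}. \tag{3.3}$$
□

The first estimate follows from Theorem 1 of [6], applied to a component containing a maximizer. The proof of that theorem bounds $1/|t^*|$ by the explicit number $M_{S,\sigma}$ of Proposition 10 there, for some subset $S$ of the inequalities. When $d=2$, the exponents $M_1,M_2,M_3$ occurring in that number are at most $\binom{k}{|S|}2^{|S|}\le(2k)^s$. This gives the second estimate.

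With $k=n+1$, (3.3) leads to a shift whose length is exponential in $n$. We therefore seek a small subspace in which positive independence is preserved. Near an almost feasible point, any set of almost active constraints with a common direction of increase can be violated simultaneously. By (2.2), the value of $D$ for such a set is consequently either tiny or about $1/\kappa$ at least. The next lemma shows that this gap produces the required subspace.

For $\sigma\in(0,1/4]$, let

$$\gamma\triangleq\frac{\sigma^2}{8},\qquad\theta\triangleq\frac{\sigma}{20n}\Big(\frac\gamma n\Big)^n. \tag{3.4}$$

Given vectors $a_j$, $j\in A$, call $J\subset A$ *good* if $D\{a_j\mid j\in J\}\ge\sigma$, and *bad* if $D\{a_j\mid j\in J\}\le\theta$. Subsets of good sets are good. We write $P_V$ for orthogonal projection onto $V$.

**Lemma 3.2:** Let σ and the vectors $a_j\in\mathbb R^n$, $j\in A$, be rational, with $\|a_j\|\le1$. Suppose that every subset of $A$ is good or bad.

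a) Every minimal bad set has at most $2/\sigma$ elements.

b) One can compute in polynomial time a rational basis of a subspace $V$, with $1\le\dim V\le120/\sigma^2$, such that $D\{P_Va_j\mid j\in J\}\ge\gamma$ for every good $J$.

*Proof:* a) Let $M$ be a minimal bad set, and take a convex combination $\sum_{j\in M}\lambda_ja_j$ of norm at most θ. Since $M\setminus\{j\}$ is good, $(1-\lambda_j)\sigma-\lambda_j\le\theta$. Hence every $\lambda_j\ge\sigma/2$, which proves a).

b) Start with $A_0=A$. Repeatedly delete any $j\in A_0$ for which no convex combination of $\{a_i\mid i\in A_0\}$ has norm at most θ and weight at least $\sigma/2$ on $j$. By the preceding paragraph, no element of a minimal bad set is ever deleted. When the deletions end, let $A_1=A\setminus A_0$.

Choose $c_1,\dots,c_k$ among the $a_j$, $j\in A_0$, each at distance more than γ from the span of its predecessors, until no further choice is possible. Let $W$ be their span and let $b_j=P_Wa_j$. Then $\|a_j-b_j\|\le\gamma$ for $j\in A_0$.

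We first bound $k$, supposing that $k\ge1$. The argument combines a selection of the quantitative Steinitz type [14] with a crude form of the volume estimate in [15]. For unit $y\in W$, let

$$\mu(y)=\max_i|\langle c_i,y\rangle|,\qquad h(y)=\max_{j\in A_0}\langle b_j,y\rangle.$$

The singular values of the matrix with columns $c_i$ are at most $\sqrt k$, and their product is at least $\gamma^k$. Hence $\mu(y)\ge(\gamma/\sqrt k)^k\ge(\gamma/n)^n$.

We claim that $h(y)\ge\sigma\mu(y)/4$. This is clear if some $\langle c_i,y\rangle=\mu(y)$. Otherwise some $\langle c_i,y\rangle=-\mu(y)$. The convex combination that prevented the deletion of $c_i$ then gives

$$-\theta\le-\sigma\mu(y)/2+\max\{h(y),0\}.$$

The claim follows because $\theta\le\sigma\mu(y)/4$.

By the claim and separation, $c=-\frac{\sigma}{4k}\sum_ic_i$ belongs to $\operatorname{co}\{b_j\mid j\in A_0\}$. By Carathéodory's theorem, it lies in the convex hull of at most $k+1$ of these vectors. Adjoining the $c_i$, we obtain a polytope $T\subset W$ generated by at most $2k+1$ of the $b_j$, $j\in A_0$.

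This polytope contains $c$, all the $c_i$, and hence $0$. Its support function $h_T\ge0$ satisfies $\langle c_i,y\rangle\le h_T(y)$ and $-\sum_i\langle c_i,y\rangle\le4kh_T(y)/\sigma$. Therefore

$$\mu(y)\le(4k/\sigma+k-1)\,h_T(y)\le5n\,h_T(y)/\sigma,$$

and so $h_T(y)>\theta$ for every unit $y\in W$.

Thus $0$ is interior to $T$ in $W$, and every facet is at distance more than θ from $0$. A facet has the form $\operatorname{co}\{b_j\mid j\in J\}$ with $J\subset A_0$. Since projection does not increase norms, $J$ is not bad, and so it is good. The facet is therefore at distance at least $\sigma-\gamma\ge\sigma/2$ from $0$.

It follows that $T$ contains the ball of radius $\sigma/2$ in $W$, and hence a cube of side $\sigma/\sqrt k$. On the other hand, $T$ is covered by at most $\binom{2k+1}{k}\le4^k$ simplices, each spanned by $0$ and $k$ vectors of norm at most one. Comparing volumes,

$$(\sigma/\sqrt k)^k\le4^k/k!\le(4e/k)^k,\qquad\text{so}\qquad k\le119/\sigma^2. \tag{3.5}$$

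Next we show that one more direction serves for all of $A_1$. If $A_1\ne\emptyset$, let $v$ be the point of least norm in $\operatorname{co}\{a_j-b_j\mid j\in A_1\}$. Write $v=z-P_Wz$ with $z\in\operatorname{co}\{a_j\mid j\in A_1\}$.

If $P_Wz\ne0$, the ray through $-P_Wz$ meets a facet of $T$. Thus $-P_Wz=\beta P_Wa$, where $\beta>0$ and $a\in\operatorname{co}\{a_j\mid j\in J\}$ for a good $J\subset A_0$. If $P_Wz=0$, take $\beta=0$, $a=0$ and $J=\emptyset$. In both cases,

$$\Big\|\frac{z+\beta a}{1+\beta}\Big\|\le\|v\|+\gamma.$$

The set $A_1\cup J$ is good, since any minimal bad subset would lie in $A_0$, and hence in $J$. Consequently $\|v\|\ge\sigma-\gamma\ge\sigma/2$. The unit vector $\hat v=v/\|v\|$ satisfies

$$\langle a_j,\hat v\rangle\ge\sigma/2\quad(j\in A_1),\qquad|\langle a_j,\hat v\rangle|\le\gamma\quad(j\in A_0).$$

Let $V=W+\mathbb Rv$. If $A_1=\emptyset$, use a coordinate vector in place of $v$.

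Let $x$ be a convex combination of the $a_j$ over a good set, with total weight $t$ on $A_1$. If $t\ge\sigma/2$, then $\langle x,\hat v\rangle\ge\sigma^2/4-\gamma=\gamma$. If $t<\sigma/2$, then $\|P_Wx\|\ge\sigma-t-\gamma\ge\gamma$. In either case $\|P_Vx\|\ge\gamma$.

Computing $A_0$, $W$ and $v$ requires rational linear algebra and $O(|A|^2)$ convex quadratic programs, which can be solved exactly in polynomial time [16]. The polytope $T$ is not computed. □

We can now state the complete method. Let

$$\xi\triangleq\kappa\log\kappa\ \text{ if }d=2,\qquad\xi\triangleq\kappa^2\ \text{ if }d\ge3. \tag{3.6}$$

**Algorithm 3.2.**

*Parameters:* $\sigma=1/(2\kappa)$; γ and θ as in (3.4); $\omega=\theta/(8L)$; $E=\lceil(N2^\xi)^{C_0}\rceil$, where $C_0$ is a sufficiently large integer depending only on $d$; $\varepsilon=2^{-E}$.

*Data:* $g$, κ.

*Step 1:* Apply Algorithm 3.1 to $g$, with parameters $1/\kappa$ and $\omega^{m+2}$. Call the result $\bar x$.

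*Step 2:* Find $l\in\{1,\dots,m+1\}$ such that no number $-g^j(\bar x)$ lies in $(2\omega^{l+1},2\omega^l]$. Set $\rho=\omega^l$ and $A=\{j\mid-g^j(\bar x)\le2\omega\rho\}$. If $A$ is empty, return $\bar x$.

*Step 3:* Compute the subspace $V$ of Lemma 3.2 for $a_j=\nabla g^j(\bar x)$, $j\in A$. Form a rational matrix $U$ whose columns are an orthogonal basis of $V$ with lengths in $[1/2,1]$. Set $f^j(u)=g^j(\bar x+Uu)$ for $j\in A$.

*Step 4:* Apply Algorithm 3.1 to the functions $f^j+\varepsilon$, $j\in A$, with parameters $\gamma/4$ and $\varepsilon/2$. Call the result $\bar u$, and return $\bar x+U\bar u$. □

**Theorem 3.2:** Fix $d\ge2$ and suppose that Assumptions 2.1 and 2.2 hold. Then Algorithm 3.2 returns a rational $x\in B$ with $\psi(x)\le-\varepsilon/2$. It uses at most $C(\xi+\log N)$ Newton iterations and $N^C2^{C\xi}$ bit operations. In particular, $\hat\varepsilon>0$, and both $\log(1/\hat\varepsilon)$ and the length of $x$ are at most $N^C2^{C\xi}$.

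*Proof:* By Lemma 3.1 with $r=1$, Step 1 takes at most $C(\kappa+\log N)$ iterations and gives $\|\bar x\|\le1/2$. The index $l$ exists because there are $m$ numbers and $m+1$ disjoint intervals.

Let $B'\subset B$ be the ball of radius ρ about $\bar x$. Step 2 and the gradient bound give

$$|g^j(\bar x)|\le2\omega\rho\quad(j\in A),\qquad g^j<-\rho\ \text{ on }B'\quad(j\notin A). \tag{3.7}$$

The numbers computed in Steps 1 and 2 have length polynomial in $N$ and $\log\kappa$. We may therefore take $C_0$ large enough that $\varepsilon\le\omega\rho$. This settles the case $A=\emptyset$.

For $x\in B'$ we have $\|\nabla g^j(x)-a_j\|\le L\rho\le\theta/8$. Hence, by (2.2),

$$A\cap I(x)\text{ is good for every }x\in B'. \tag{3.8}$$

Suppose that $J\subset A$ is not bad. Then some unit vector $y$ satisfies $\langle a_j,y\rangle\ge\theta$ for all $j\in J$, and

$$g^j(\bar x+\rho y)\ge-2\omega\rho+\theta\rho-L\rho^2/2>0\qquad(j\in J).$$

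By (3.8), $J$ is good. Thus Lemma 3.2 applies. It shows that $\dim V\le480\kappa^2$ and that minimal bad sets have at most $4\kappa$ elements.

Since $\|U\|\le1$, the gradients $\nabla f^j$ are bounded by one and are $L$-Lipschitz for $\|u\|\le\rho$. Since $\|U^Tz\|\ge\|P_Vz\|/2$ for all $z$, we also have

$$D\{\nabla f^j(u)\mid j\in J\}\ge\gamma/2-L\rho\ge\gamma/4\qquad(J\text{ good},\ \|u\|\le\rho). \tag{3.9}$$

We next show that the shift preserves (3.8). For a minimal bad set $M$, let

$$t_M=\max\{t\mid f^j(u)\ge t\ \ (j\in M),\ \ \|u\|^2\le\rho^2,\ \ t\ge-1\}. \tag{3.10}$$

The set in (3.10) is compact, and it is nonempty by (3.7). By (3.8), $t_M<0$. The problem has at most $480\kappa^2+1$ variables and $4\kappa+2$ inequalities. After denominators are cleared, its coefficients have length polynomial in $N$ and $\log\kappa$. Using the second estimate of Theorem 3.1 if $d=2$, and the first otherwise, we obtain

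$$\log(1/|t_M|)\le N^C2^{C\xi}.$$

The constant here does not depend on $C_0$. Hence, for large $C_0$, $t_M<-\varepsilon$ for every minimal bad $M$.

It follows that, for $\|u\|\le\rho$, the set $\{j\in A\mid f^j(u)+\varepsilon\ge0\}$ contains no minimal bad set and is therefore good. Moreover,

$$\max_{j\in A}f^j(0)+\varepsilon\le3\omega\rho\le(\gamma/4)\rho/4.$$

By (3.9), Lemma 3.1 applies to Step 4 with $r=\rho$. That step stops within $C(\xi+\log N)$ iterations, with $\|\bar u\|\le\rho/2$ and $f^j(\bar u)\le-\varepsilon/2$ for $j\in A$. By (3.7), the remaining constraints are below $-\rho$ at the returned point.

Finally, all the iterates lie on grids requiring $O(E)$ digits per coordinate. Each iteration evaluates polynomials of fixed degree and solves one convex quadratic program, in time polynomial in $N$ and $E$ [16]. This gives the bound on bit operations. Together with Theorem 2.1, it establishes (1.2). □
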